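# On the Error Threshold of the Genetic Algorithm with Uniform Crossover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-elitist evolutionary algorithm fails once mutation outweighs selection. Without crossover this error threshold is well understood. We determine it, up to a constant factor, for the generational genetic algorithm that always applies uniform crossover to two independently selected parents and then mutates at rate $\chi/n$, where $1\le\chi\le n/2$.

Suppose that every selection probability is within a factor $1\pm\delta$ of uniform, where $0<\delta\le1$. Then finding a unique optimum takes $\exp(\Omega(\min\{n,\chi^2/\delta^2\}))$ evaluations, whatever the fitness function, the selection mechanism and the population size. Conversely, with linear ranking selection of this strength and a suitable population size, OneMax is optimized in expected polynomial time whenever $\chi/\delta=O(\sqrt{\log n})$.

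For binary tournament selection, mutation rate $1/n$ and a sufficiently large polylogarithmic population, the expected runtime on OneMax is $n(\log n)^{O(1)}$. The same algorithm without crossover is known to need $2^{\Omega(n)}$ evaluations.

**Keywords:** Genetic Algorithms, Crossover, Error Threshold, Runtime Analysis

## 1. INTRODUCTION

Oliveto and Witt [12] proved that the Simple Genetic Algorithm needs exponential time on OneMax for population sizes up to $n^{1/8-\varepsilon}$, and later up to $n^{1/4-\varepsilon}$ [13]. The cause they identified is that fitness-proportional selection is too close to uniform. They also pointed out that the general tools for non-elitist populations do not apply directly to crossover, and they aimed at a systematic analysis of genetic algorithms (GAs). Their work leads to a basic question: *how much selection does a GA with crossover need?*

Without crossover the answer is known. Let the mutation rate be $\chi/n$ for a constant $\chi$, and let each individual have at most $\alpha$ offspring in expectation. If $\alpha<e^{\chi}$ is a constant, then every function with a unique optimum requires $2^{\Omega(n)}$ evaluations. This is Lehre's negative drift theorem for populations [9]; see [3, Theorem 6] for a version that holds for all population sizes. In particular, binary tournament selection ($\alpha=2$) fails at the standard mutation rate $1/n$.

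Much less is known with crossover. The level-based upper bounds for GAs [1] require $\alpha>e^\chi$, so they cover only settings in which mutation alone already succeeds. For elitist GAs on OneMax, crossover is known to save a constant factor [2, 16], and the specially designed $(1+(\lambda,\lambda))$ GA saves at most a logarithmic factor [4]. A generational GA with uniform crossover is analysed in [14], but without mutation.

Population geneticists have long argued that recombination, combined with selection resembling truncation, removes harmful mutations efficiently [6, 7]. Approximate calculations of the kind given by MacKay [10, Chapter 19] suggest the following picture. A population with $d$ zeros per individual has a fitness spread of about $\sqrt d$, so selection of strength $\delta$ balances mutation when $\delta\sqrt d\approx\chi$. We prove that $\chi^2/\delta^2$ does govern the runtime of the finite algorithm in Figure 1.

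> 1. Create a population $P_0$ of $\mu$ independent uniform strings from $\{0,1\}^n$.
> 2. For $t=0,1,2,\dots$, assign weights $w(x)\ge0$ with average $1$ to the members of $P_t$. Create the $\mu$ members of $P_{t+1}$ independently as follows.
>    - **Selection:** choose two parents independently, each equal to member $x$ with probability $w(x)/\mu$.
>    - **Uniform crossover:** take each bit independently from either parent with probability $1/2$.
>    - **Mutation:** flip each bit independently with probability $u=\chi/n\le1/2$.
>
> **Figure 1: The generational GA**

Selection has *pressure at most $\delta$* if $|w(x)-1|\le\delta$ always holds. The weights may depend arbitrarily on the history of the run. For proportional selection, $|w(x)-1|$ is at most the multiplicative bandwidth of [12] minus one.

The *$\delta$-tournament*, for $0<\delta\le1$, draws two members uniformly with replacement and returns the fitter one with probability $(1+\delta)/2$, breaking ties uniformly. It implements linear ranking and has pressure at most $\delta$. For $\delta=1$ it is the usual binary tournament.

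We prove two results.

- **Theorem 1.** With pressure at most $\delta$, hitting any fixed string takes $\exp(\Omega(\min\{n,\chi^2/\ln(1+\delta^2)\}))$ evaluations. Nothing is assumed about the fitness function or about $\mu$.
- **Theorem 2.** Let $\chi\ge1$ and $\kappa:=\chi/\delta=n^{o(1)}$. With the $\delta$-tournament and $\mu\ge e^{C\kappa^2}(\ln n)^C$ for an absolute constant $C$, OneMax is optimized in $O((\kappa^2+\log\log n)\,n\log n)$ expected generations.

At constant pressure, crossover therefore raises the largest tolerable mutation rate from $O(1/n)$ to $\Theta(\sqrt{\log n}/n)$. With binary tournaments and rate $1/n$, it turns an exponential runtime into a quasi-linear one. We know of no earlier proof of an exponential speed-up on OneMax from adding crossover to an algorithm with these standard settings.

The lower bound follows the ancestry of an individual backwards in time. The upper bound distinguishes two situations. When fitness values are widely spread, selection improves the mean fitness faster than mutation degrades it. When they are not, a single bit decides many tournaments, and we show that the one-bit gains ground at every position.

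Several ingredients are borrowed. Exponential potentials for populations come from [11, 12], and ancestral processes with selection from population genetics [8]. We use Vose's infinite population model [17] over short periods, and compare it with the finite process by excluding collisions in family trees, as in [15]. Lemma 7 builds on the classical observation that blending inheritance destroys variation [5].

Section 2 proves the lower bound. Section 3 proves the upper bound and combines the two.

## 2. ANALYSIS OF ARBITRARY SELECTION

We identify a population with its empirical distribution. We write $\nu(f)$ for the expectation of $f$ under a distribution $\nu$, and $H$ for Hamming distance.

Fix a target $x^*$ and let $\xi_i(x)$ indicate that $x_i\ne x_i^*$. For a vector $\mathbf y=(y_1,\dots,y_m)$ of positive *masses* with sum $Y\le1/2$, define
$$\Phi_{\mathbf y}(\nu)=E\prod_{i=1}^n\Big(1-\sum_{j=1}^m y_j\,\xi_i(X_j)\Big),$$
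where $X_1,\dots,X_m$ are independent samples from $\nu$. One may think of $y_j$ as the share of positions traced to ancestor $X_j$. Note that $\Phi_{(1/2)}(\nu)=\nu(2^{-H(\cdot,x^*)})$.

Put $\gamma=\ln(1+\delta^2)$ and $\theta=256\gamma/\chi$. Going back one generation, crossover splits each mass $y$ into two halves, each carried by a selected parent. The first lemma removes the selection weights. The price is that the halves are sometimes rejoined, with a small loss of mass. Let
$$q(y)=\begin{cases}1&\text{if } y\le\theta,\\ \theta/y&\text{if }\theta<y\le\theta/(4\delta),\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Let $A,B$ be independent samples from a population $P$ whose weights have pressure at most $\delta$. Let $y>0$ and $1/2+y\le b_i\le1$ for all $i$. Put*
$$F(A,B)=\prod_i\Big(b_i-\frac y2\big(\xi_i(A)+\xi_i(B)\big)\Big),\qquad F_1(A)=\prod_i\Big(b_i-\Big(y-\frac{y^2}2\Big)\xi_i(A)\Big).$$
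*Then, with $q=q(y)$,*
$$E[w(A)w(B)F(A,B)]\le e^{16\gamma\max\{1,y/\theta\}}\big((1-q)\,EF+q\,EF_1\big).$$

**Proof.** Suppose first that $q=0$. It suffices to show $(1+\delta)^2\le e^{16\gamma y/\theta}$. For $\delta\le1$ this follows from $\gamma\ge\delta^2/2$ and $y/\theta>1/(4\delta)$. For $\delta>1$ it follows from $(1+\delta)^2\le e^{2\gamma}$ and $y>\theta$.

Now let $q>0$ and put $h(A)=\prod_i\big(\sqrt{b_i}-y\xi_i(A)/(2\sqrt{b_i})\big)$. Comparing factors gives $h^2\le F_1$ and $R(A,B):=h(A)h(B)-F(A,B)\ge0$. Two applications of the Cauchy–Schwarz inequality give
$$(E[wh])^2\le\big(Eh+\delta\sqrt{\operatorname{Var}h}\big)^2\le(1+\delta^2/q)\big((1-q)(Eh)^2+q\,E[h^2]\big).$$
Here $1+\delta^2/q\le e^{\gamma/q}$ by Bernoulli's inequality, and $1/q=\max\{1,y/\theta\}$. This settles the case $q=1$.

In the remaining case $4\delta\le q<1$, so $(1+\delta^2/q)(1-q)\le(1-\delta)^2$. Subtract $E[w(A)w(B)R]\ge(1-\delta)^2ER$ from the displayed inequality, and use $(Eh)^2-ER=EF$. □

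**Lemma 2.** *Suppose that $u\le\theta\le1/6$. Let $k^*=\lfloor1/(6\theta)\rfloor$ and $\rho_k=(\theta/2)(1-3\theta)^{k^*-k}$. If $0\le k\le k^*$ and all masses in $\mathbf y$ are at least $\rho_k$, then for all $t\ge0$,*
$$E\,\Phi_{\mathbf y}(P_t)\le e^{-k\chi Y/2}.$$

**Proof.** Note that $\theta/4\le\rho_k\le\theta/2$. The case $k=0$ is trivial. For $t=0$ the expectation is $(1-Y/2)^n$, which suffices because $k^*\chi\le n$.

Assume the claim for some $k<k^*$. Let $t\ge1$ and let all masses be at least $\rho_{k+1}$. Condition on the history up to and including $P_{t-1}$ and its weights. We undo the steps that created $P_t$.

*Sampling.* Each $X_j$ picks a uniform index in $P_t$. Condition on these indices and add up masses with equal indices. This preserves $Y$ and the lower bound on the masses. The resulting masses are carried by independent offspring.

*Mutation.* Averaging over mutation replaces each $\xi_i$ by $u+(1-2u)\xi_i$. Each factor of the product is then at most
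$$(1-uY)\Big(1-\sum_j(1-2u)y_j\xi_i(X_j)\Big).$$
We gain a factor $e^{-\chi Y}$, and all masses are multiplied by $1-2u\ge1-2\theta$.

*Crossover.* Averaging over crossover replaces each mass $y$ by two masses $y/2$, carried by independent selected parents.

*Selection.* Apply Lemma 1 to one pair of parents at a time, holding all other strings fixed. The condition on $b_i$ holds because the total mass is at most $1/2$. All masses $y$ to which the lemma is applied are at least $\theta/4$, so the prefactors multiply to at most $e^{64\gamma Y/\theta}=e^{\chi Y/4}$.

What remains is the average of $\Phi_{\mathbf y'}(P_{t-1})$ over a random vector $\mathbf y'$. Independently of each other and of $P_{t-1}$, the masses $y$ become $y-y^2/2$ with probability $q(y)$, and are split in half otherwise. A mass $y\le\theta$ keeps at least a fraction $1-\theta/2$ of its value, and a larger mass yields masses above $\theta/2$. Hence all masses in $\mathbf y'$ are at least $\rho_k$.

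Put $\lambda=k\chi/2\le\chi/(12\theta)$. By induction, $E\,\Phi_{\mathbf y'}(P_{t-1})\le e^{-\lambda Y'}$, where $Y'$ is the sum of $\mathbf y'$. For each mass,
$$1+q(y)\big(e^{\lambda y^2/2}-1\big)\le e^{\lambda\theta y}.$$
This is clear if $q(y)\in\{0,1\}$. Otherwise $\lambda y^2/2\le\chi\theta/(384\delta^2)\le1$, and we use $e^s-1\le2s$ on $[0,1]$. Including the mass lost to mutation,
$$Ee^{-\lambda Y'}\le e^{-\lambda Y+3\lambda\theta Y}\le e^{-\lambda Y+\chi Y/4}.$$
Multiplying by $e^{-\chi Y}e^{\chi Y/4}$ gives the claim for $k+1$. □

**Theorem 1.** *Consider the GA with any population size, any mutation rate $0<\chi/n\le1/2$, and any selection of pressure at most $\delta>0$. Let*
$$\Lambda=\frac1{12288}\min\Big\{n,\frac{\chi^2}{\ln(1+\delta^2)}\Big\}.$$
*For every fixed $x^*$, the probability that one of the first $N$ individuals lies within Hamming distance $\Lambda/2$ of $x^*$ is at most $Ne^{-\Lambda/2}$.*

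**Proof.** Enlarging $\delta$ if necessary, which leaves $\Lambda$ unchanged, we may assume $\gamma\ge\chi^2/n$. Then $\theta\ge u$ and $\Lambda=\chi/(48\theta)$.

We claim that $E\,2^{-H(x,x^*)}\le e^{-\Lambda}$ for each individual $x$. The members of a generation are identically distributed, so we need to bound $E\,\Phi_{(1/2)}(P_t)$. If $\theta\le1/6$, apply Lemma 2 with $k^*\ge1/(12\theta)$. Otherwise $\Lambda<\chi/8$, and the last mutation alone gives the bound $e^{-\chi/2}$; initial individuals have the bound $(3/4)^n$.

Markov's inequality and a union bound complete the proof. □

## 3. ANALYSIS OF TOURNAMENT SELECTION ON ONEMAX

Throughout this section the GA uses the $\delta$-tournament on OneMax, with $\chi\ge1$ and $\kappa=\chi/\delta=n^{o(1)}$. Let $Z(x)$ be the number of zeros of $x$. For a distribution $\nu$, a string with $z$ zeros has weight
$$w_\nu(z)=1+\delta\big(\nu(Z>z)-\nu(Z<z)\big).$$
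Consequently
$$\max\{1-\delta,\ \nu(Z\ge z)\}\le w_\nu(z)\le1+\delta\le2,\qquad w_\nu(z)-w_\nu(z+1)=\delta\,\nu(Z\in\{z,z+1\}).\tag{1}$$

Write $S\nu=w_\nu\nu$ for the distribution of a selected parent and $G\nu$ for that of an offspring. For $t\ge1$, the population $P_t$ is a sample from $\pi_t:=GP_{t-1}$. Let $\mathcal F_t$ be the history before $P_t$ is sampled.

We track the mean $D(\nu)=\nu(Z)$ and the *spread* $g(\nu)=E|Z(X)-Z(X')|$, where $X,X'$ are independent samples from $\nu$. Directly from the definitions,
$$D(G\nu)=\chi+(1-2u)\big(D(\nu)-\delta g(\nu)/2\big).\tag{2}$$
Since $E[g(P_t)\mid\mathcal F_t]=(1-1/\mu)g(\pi_t)$, for large $n$ and $\mu$ we obtain
$$E[D(\pi_{t+1})-D(\pi_t)\mid\mathcal F_t]\le\chi(1-e_t),\qquad e_t:=\frac{2D(\pi_t)}n+\frac{g(\pi_t)}{4\kappa}.\tag{3}$$

We use the parameters
$$L=\lceil C_0(\kappa^2+\ln\ln n)\rceil,\quad p=\lceil20\log_2n\rceil,\quad \ell=p^2,\quad M=40\kappa(\ell+L),\quad\varepsilon=e^{-8}/2,$$
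and assume $\mu\ge e^{40L}$. The constants hidden in $O$ and $\Omega$ in the proofs are absolute and independent of $C_0$. We choose $C_0$ sufficiently large, and then $n$ sufficiently large. In particular $\ln M\le L/100$, and every polynomial in $L$ is $n^{o(1)}$.

### 3.1 Diversity and Forecasts

We first show that a small spread forces low diversity. Write $\|\cdot\|_{q,\nu}$ for the $L^q(\nu)$ norm and $\mathcal B(c,r)$ for a Hamming ball.

A sum $X$ of independent Bernoulli variables satisfies $E[X^q]\le EX\cdot E[(X+1)^{q-1}]$ for integers $q\ge1$. By induction, $\|X\|_q\le EX+q$. Given parents $A,B$, the distance of their offspring from a fixed string $c$ is such a sum, with mean at most $(H(A,c)+H(B,c))/2+\chi$. In particular,
$$\|H(\cdot,c)\|_{q,G\nu}\le2\|H(\cdot,c)\|_{q,\nu}+\chi+q.\tag{4}$$

**Lemma 3.** *For $\pi=G\nu$ there are a centre $c$ and a radius $r=O(g(\pi)^2+\chi)$ such that $\sqrt{H(\cdot,c)}$ has expectation at most $\sqrt r/8$ under both $S\nu$ and $\pi$. If moreover $\nu(\mathcal B(c',r'))\ge3/4$, then $H(c,c')\le r+r'$ and, for all integers $q\ge4$,*
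$$\|H(\cdot,c)\|_{q,\pi}\le2^{-1/q}\|H(\cdot,c')\|_{q,\nu}+r+r'+\chi+q.$$

**Proof.** Given parents at distance $h$, the offspring's $Z$-value is a $\mathrm{Bin}(h,1/2)$ variable plus an independent term. Its expected distance from any number is $\Omega(\sqrt h)$. Thus $E\sqrt{H(A,B)}=O(g(\pi))$ for independent $A,B\sim S\nu$. Some value $c$ of $B$ satisfies $E\sqrt{H(A,c)}=O(g(\pi))$. By Jensen's inequality, the corresponding expectation for the offspring is at most $2E\sqrt{H(A,c)}+\sqrt\chi$. This proves the first assertion.

Under $S\nu$, the ball $\mathcal B(c,r)$ has mass at least $7/8$ and $\mathcal B(c',r')$ has mass at least $1/2$. So they intersect, and $H(c,c')\le r+r'$. It follows that $f:=(H(\cdot,c)-r)_+\le H(\cdot,c')+r'$. Distinguishing whether one or both parents have $f>0$, we get
$$E\Big(\frac{f(A)+f(B)}2\Big)^q\le\Big(2^{1-q}+\frac18\Big)S\nu(f^q)\le\frac12\nu(f^q).$$
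The moment bound for Bernoulli sums and Minkowski's inequality finish the proof. □

Let $c_t,r_t$ be the centre and radius of $\pi_t$, and let $N_t=\|H(\cdot,c_t)\|_{p,\pi_t}$. Call time $t$ *loud* if $g(\pi_t)\ge M$. Call $t>\ell$ *disturbed* if some time in $[t-\ell,t]$ is loud.

**Lemma 4.** *For $t>\ell$, the probability that $t$ is undisturbed and $N_t>M^3$ is $O(n^{-20})$.*

**Proof.** For $t-\ell\le s\le t$, let $I_s$ indicate that no time in $[t-\ell,s]$ is loud and that $P_{s'}(\mathcal B(c_{s'},r_{s'}))\ge3/4$ for all $t-\ell\le s'<s$. By Hoeffding's inequality, each of the latter conditions fails with probability at most $e^{-\mu/32}$.

The variable $I_s$ is $\mathcal F_s$-measurable, and $E[P_s(H(\cdot,c_s)^p)\mid\mathcal F_s]=N_s^p$. Apply Lemma 3 with $\nu=P_s$ and take $L^p$ norms over the whole run:
$$\|I_{s+1}N_{s+1}\|_p\le2^{-1/p}\|I_sN_s\|_p+O(M^2).$$
Hence $\|I_tN_t\|_p\le2^{-p}n+O(pM^2)\le M^3/2$. The claim follows from Markov's inequality. □

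The *forecast* at time $t$ is the sequence $\nu_j=G^j\pi_t$, $0\le j<L$.

**Lemma 5.** *Condition on $\mathcal F_t$, and fix $j<L$ and a function $f(x,x')$. Each of (a) and (b) holds with probability $1-O(n^{-20})$.*

*(a) If $0\le f\le1$, its expectations under $\pi_{t+j}^{\otimes2}$ and $\nu_j^{\otimes2}$ differ by at most $e^{-9L}$.*

*(b) If $N_t\le M^3$ and $f$ is $2$-Lipschitz in each argument, they differ by at most $1$.*

*Furthermore:*

*(c) $E[\pi_{t+j}(x)\mid\mathcal F_t]\ge\nu_j(x)/2$ for every string $x$.*

**Proof.** An offspring is a randomized function of four independent tournament contestants.

(a) For $0\le k<j$, compare the expectations of $f$ under $(G^{j-k}\pi_{t+k})^{\otimes2}$ and $(G^{j-k}P_{t+k})^{\otimes2}$. These differences telescope to the quantity to be bounded. Each of the two expectations averages the same $[0,1]$-valued function of at most $b=2\cdot4^L$ independent samples.

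Sampling from $P_{t+k}$ repeats an index with probability at most $b^2/\mu$, which bounds the bias. Changing one member of $P_{t+k}$ changes the average by at most $b/\mu$. By McDiarmid's inequality, the difference exceeds $b^2/\mu+\mu^{-1/4}$ with probability at most $2\exp(-2\sqrt\mu/b^2)\le2\exp(-e^L)$. Summing over $k$ proves (a).

(b) Subtract $f(c_t,c_t)$ from $f$, and let $R=2^{L+2}(M^3+\chi+p)\le e^L$. Iterating (4) shows that both $\nu_j$ and $E[\pi_{t+j}\mid\mathcal F_t]$ have mass at most $4^{-p}$ outside $\mathcal B(c_t,R)$. With probability at least $1-2^{-p}$, the mass of $\pi_{t+j}$ there is at most $2^{-p}$. Setting $f$ to zero outside $\mathcal B(c_t,R)^2$ then changes both expectations by $O(n2^{-p})$. The truncated function is bounded by $4R$, so (a) applies after rescaling.

(c) Trace the contestants behind a sample from $\pi_{t+j}$ back to $P_t$. Their indices are uniform and independent of all other random choices. With probability at least $1-16^L/\mu\ge1/2$, no index is repeated within a generation. Conditional on this event, the sample has distribution exactly $\nu_j$. □

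Call a forecast *calm* if $N_t\le M^3$ and $\sum_{j<L}g(\nu_j)\le40\kappa L$. From here until Section 3.3 we consider a single calm forecast. We write $c_j,r_j,w_j$ for the centre, radius and weights of $\nu_j$.

**Lemma 6.** *There is an absolute constant $K$ such that every calm forecast has an index $J\in[L/2,L-2]$ with $\nu_J(d')\le K-1$, where*
$$d'(x)=\frac{H(x,c_J)}{\kappa^2}+\frac{|Z(x)-D(\nu_J)|}{\kappa}.$$

**Proof.** Let $s_j=\|H(\cdot,c_j)\|_{4,\nu_j}^{1/2}$, so $s_0\le M^{3/2}$. Lemma 3 gives
$$s_{j+1}\le2^{-1/8}s_j+O\big(g(\nu_j)+g(\nu_{j+1})+\kappa\big).$$
The sum of $s_j+g(\nu_j)$ over $L/2\le j\le L-2$ is therefore $O(2^{-L/16}M^{3/2}+\kappa L)=O(\kappa L)$. Choose $J$ with $s_J+g(\nu_J)=O(\kappa)$, and note that $\nu_J(|Z-D(\nu_J)|)\le g(\nu_J)$. □

A *gauge* for $\nu$ is a function $d(x)=H(x,c)/\kappa^2+|Z(x)-z|/\kappa$ with $\nu(d)\le K$. Its *core* is the set $\{d\le4K+2\}$. Since $d$ is $2$-Lipschitz, the core contains the set $\{d\le4K\}$, which has mass at least $3/4$, together with all its Hamming neighbours.

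### 3.2 Progress at a Single Position

Fix a position $i$, and call the other $n-1$ bits the *background*. Let $\sigma_j(y)$ be the probability under $\nu_j$ that $x_i=1$, given background $y$. Because of mutation, every $\nu_j$ has full support and $\sigma_j\ge u$.

The frequency of ones at position $i$ can decrease, since zeros may sit on good backgrounds. Selection never decreases $\sigma_j(y)$, however, and crossover averages the values of the two parents. The next lemma exploits these two facts.

**Lemma 7.** *Suppose that a calm forecast satisfies $\nu_{j_0}(\sigma_{j_0}<a_0)\le2\varepsilon$ for some $j_0\le L/10$ and $0<a_0\le1/2$. Then, outside a set of $\nu_J$-mass at most $e^{-L}$,*
$$\sigma_J\ge\min\Big\{1-\frac\varepsilon4,\ \frac{a_0}4\,e^{\Omega(\delta L/\kappa)}\Big\}.$$

**Proof.** Define $\tilde\sigma_j$ like $\sigma_j$, but under $S\nu_j$. For a background with $z$ zeros, (1) gives
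$$\tilde\sigma_j=\frac{\sigma_jw_j(z)}{\sigma_jw_j(z)+(1-\sigma_j)w_j(z+1)}\ge\sigma_j\Big(1+\frac\delta2(1-\sigma_j)\,\nu_j(Z\in\{z,z+1\})\Big).\tag{5}$$

Put $\tau_j=\sigma_j/(1-u)^j$ and $\tilde\tau_j=\tilde\sigma_j/(1-u)^j$. The parents $A,B$ are independent, and the random choices at position $i$ are independent of those elsewhere. Therefore
$$\tau_{j+1}(y)\ge E\Big[\frac{\tilde\tau_j(A)+\tilde\tau_j(B)}2\ \Big|\ \text{the offspring has background }y\Big].$$
The *shortfall* $X_a(\tau)=(1-\tau/a)_+$ from a level $a$ is convex and non-increasing in $\tau$. By Jensen's inequality, for every $\theta>0$,
$$\nu_{j+1}\big(e^{\theta X_a(\tau_{j+1})}\big)\le\Big(S\nu_j\big(e^{\theta X_a(\tilde\tau_j)/2}\big)\Big)^2.\tag{6}$$

*Keeping a level.* Since $\tilde\tau_j\ge\tau_j$ and $w_j\le2$, inequality (6) gives
$$4\nu_{j+1}\big(e^{2\theta X_a(\tau_{j+1})}\big)\le\Big(4\nu_j\big(e^{\theta X_a(\tau_j)}\big)\Big)^2.$$
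Iterating this and using Markov's inequality, we obtain
$$\nu_j\big(e^{\theta X_a(\tau_j)}\big)\le4\quad\Longrightarrow\quad\nu_{j+k}\big(X_a(\tau_{j+k})\ge4/\theta\big)\le e^{-2^k}.\tag{7}$$

*Raising a level.* Call $j$ *narrow* if $g(\nu_j)\le4000\kappa$. At most $L/100$ indices are not narrow. For narrow $j$, all but $e^{-17}/2$ of the mass lies on $O(\kappa)$ values of $Z$. Hence all but $e^{-17}$ of it lies on values of mass $\Omega(1/\kappa)$. By (5), outside a set of backgrounds of mass at most $e^{-17}$,
$$\tilde\tau_j\ge\tau_j\big(1+s(1-\sigma_j)\big),\tag{8}$$
for a fixed $s=\Theta(\delta/\kappa)$ with $s\le1$.

Set $\varepsilon'=\varepsilon/12$, $\beta=s\varepsilon'/4$ and $\theta=12/\beta$. Suppose that $a\le1-\varepsilon'$ and that $X=X_a(\tau_j)$ satisfies $\nu_j(e^{\theta X})\le4$. Put $a'=ae^{\beta}$ if $j$ is narrow, and $a'=ae^{-\beta}$ otherwise. We claim that
$$\nu_{j+1}\big(e^{\theta X_{a'}(\tau_{j+1})}\big)\le4.\tag{9}$$

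Let $\tilde X=X_{a'}(\tilde\tau_j)$. We always have $\tilde X\le X+\beta$. Call a background exceptional if $X>1/2$, or if $j$ is narrow and (8) fails. Exceptional backgrounds have mass at most $4e^{-\theta/2}+e^{-17}\le e^{-16}$.

The map $\tau\mapsto\tau(1+s(1-\tau)_+)$ is increasing, so (8) implies $\tilde\tau_j\ge e^{2\beta}\min\{\tau_j,a\}$. Thus every non-exceptional background satisfies $\tilde\tau_j/a'\ge e^\beta(1-X)$, whether or not $j$ is narrow. For these backgrounds $\tilde X\le(X-\beta/2)_+$. By the Cauchy–Schwarz inequality,
$$S\nu_j\big(e^{\theta\tilde X/2}\big)\le1+2\big(e^{-3}+e^6e^{-8}\big)\sqrt{\nu_j(e^{\theta X})}<2.$$
Now (6) proves (9).

*Combining the steps.* By assumption, $\nu_{j_0}(e^{8X_{a_0}(\tau_{j_0})})\le2$. After $\lceil\log_2\theta\rceil=O(\log L)$ steps, (7) with exponent $8$ shows that the set $\{\tau<a_0/2\}$ has mass at most $e^{-\theta}$. So the hypothesis of (9) holds at level $a_0/2$.

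Apply (9) for $\lfloor L/4\rfloor$ steps, stopping early if the level exceeds $1-\varepsilon'$. The final level $a$ is at least $\min\{1-\varepsilon',(a_0/2)e^{\beta L/5}\}$. At least $L/10$ steps remain before $J$, and $4/\theta\le\varepsilon'$. By (7), outside a set of mass $e^{-L}$ we have $\sigma_J\ge(1-u)^L(1-\varepsilon')a\ge(1-\varepsilon')^2a$. □

Lemma 7 needs a lower bound on $\sigma$ for most backgrounds, whereas a new mutation is present on very few. The next lemma shows that it spreads to most backgrounds at a cost we can afford.

**Lemma 8.** *Suppose that the forecast is calm, that $\nu_0$ has a gauge $d$, and that $D(\nu_0)\le2n/3$. Let $a_i$ be the $\nu_0$-mass of the strings in the core with $x_i=1$, and let $m=\lceil3\log_2(\kappa L)\rceil$. Then, outside a set of $\nu_m$-mass at most $2\varepsilon$,*
$$\sigma_m\ge a_i\,e^{-O(\chi+\delta m^4)}.$$

**Proof.** Draw $Y_0$ from $\nu_0$. Independently draw $Y_0'$ from $\nu_0$, conditioned to lie in the core and to have a one at position $i$. In step $j=0,\dots,m-1$, cross both $Y_j$ and $Y_j'$ with the same independent mate from $S\nu_j$. Use the same crossover mask and the same mutations, and call the results $Y_{j+1}$ and $Y'_{j+1}$. Let
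$$W_j=\prod_{k<j}w_k(Z(Y_k)),\qquad W'_j=\prod_{k<j}w_k(Z(Y'_k)).$$
By induction, $E[W_j;\,Y_j=x]=\nu_j(x)$. Let $Q$ be the probability measure with density $W_m\le2^m=n^{o(1)}$. Under $Q$, the string $Y_m$ has distribution $\nu_m$.

In each generation, follow the parent that supplies position $i$. If this parent has a one there, the one is passed on with probability $1-u$. Setting that bit to one never lowers a weight. So induction also gives
$$\nu_m(x_i=1,\text{ background }y)\ge a_i(1-u)^m\,E[W'_m;\ Y'_m\text{ has background }y].$$
We shall show that the event $\mathcal E=\{Y_m=Y_m',\ W'_m\ge\lambda W_m\}$ has $Q(\mathcal E)\ge1-\varepsilon$ for some $\lambda=e^{-O(\chi+\delta m^4)}$. Then
$$\sigma_m(y)\ge\tfrac12a_i\lambda\;Q(\mathcal E\mid Y_m\text{ has background }y),$$
and the lemma follows from Markov's inequality.

*Step 1: an entropy bound.* Let $V_j(x)=E[W_m/W_j\mid Y_j=x]$. Under $Q$, the string $Y_j$ has distribution $V_j\nu_j$. Put $h_j=\nu_j(V_j\ln V_j)$. We have $V_j=w_jv_j$, where $v_j(A)$ is the expectation of $V_{j+1}$ at an offspring of $A$ and a mate from $S\nu_j$. Hence $h_j\le\ln2+S\nu_j(v_j\ln v_j)$.

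Reweight the joint distribution of two selected parents and their offspring by the value of $V_{j+1}$ at the offspring. The relative entropy of this reweighting is $h_{j+1}$. Each parent acquires density $v_j$, and the parents were independent beforehand. Superadditivity of relative entropy with respect to a product measure gives $2S\nu_j(v_j\ln v_j)\le h_{j+1}$. Since $h_m=0$, every $h_j$ is at most $2\ln2$.

The construction up to time $j$ has density $W_jV_j(Y_j)$ under $Q$, and hence relative entropy at most $(j+2)\ln2$. The variational inequality for relative entropy now gives, for every $F$ determined by time $j$,
$$E_QF\le j+2+\ln Ee^F.\tag{10}$$

*Step 2: the two strings meet.* Let $\mathcal T=\{d(Y_0)\le K'\}$ for a large constant $K'$. Applying (10) with $j=0$ and $F=\ln(K'/K)\mathbf 1_{\mathcal T^c}$ gives $Q(\mathcal T^c)\le\varepsilon/4$.

On $\mathcal T$, the strings $Y_0,Y_0'$ differ in a set $I$ of $O(\kappa^2)$ positions, and their $Z$-values differ by $O(\kappa)$. The $Q$-probability that $\mathcal T$ holds and a position of $I$ mutates is $O(2^mmu\kappa^2)=o(1)$. We exclude this event.

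Say that a position *survives $j$ steps* if none of the first $j$ masks takes it from the mate. Exchanging two parents and complementing the mask leaves their offspring unchanged. So by induction, for every position $l$,
$$E[W_j;\ Y_j=x,\ l\text{ survives }j\text{ steps}]=2^{-j}\nu_j(x).$$
If $Y_m\ne Y_m'$, then some position at which $Y_m$ differs from $Y_0'$ survives $m$ steps. As $Y_0'$ is independent of the rest under $Q$, this has $Q$-probability at most
$$E_Q\min\{1,2^{-m}H(Y_m,Y_0')\}\le2^{-m/2}E_Q\sqrt{H(Y_m,Y_0')}.$$

The core has diameter $O(\kappa^2)$ and meets $\mathcal B(c_0,r_0)$. By Lemma 3, $H(c_j,c_{j+1})\le r_j+r_{j+1}$ and $E_Q\sqrt{H(Y_m,c_m)}\le\sqrt{r_m}$. Calmness gives $\sum_{j\le m}r_j=O(\kappa^2L^2)$. The displayed bound is therefore $O(2^{-m/2}\kappa L)=o(1)$.

*Step 3: comparing weights.* If $\delta\le1/2$, then $W_m'/W_m\ge((1-\delta)/(1+\delta))^m\ge e^{-3\delta m}$, and we are done. Let $\delta>1/2$, so that $\kappa<2\chi$.

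Let $b_j$ be the sum of $(Y_0)_l-(Y_0')_l$ over the positions $l\in I$ that survive $j$ steps. Without mutations in $I$, we have $b_j=Z(Y_j')-Z(Y_j)$. Under the original measure, positions survive independently. For $\eta=\min\{1,2^{j/2}/\kappa\}$ we thus have on $\mathcal T$
$$E[e^{\eta b_j}\mid Y_0,Y_0']\le\exp\big(2^{-j}(\eta b_0+\eta^2|I|)\big)=O(1).$$
By (10), $E_Q[(b_j)_+;\mathcal T]=O((j+1)(1+\kappa2^{-j/2}))$. After excluding a further event of $Q$-probability at most $\varepsilon/4$,
$$\sum_{j<m}(b_j)_+\le R\qquad\text{for some }R=O(\chi+m^2).$$

It remains to bound the effect of these additional zeros on the weights. Let $T_j(z)=\nu_j(Z\ge z)$, $k=\lceil2\chi\rceil+3m+1$ and $\rho=\chi/(20(k+R))$. We claim that for integers $z\le0.9n$ and $0\le b\le R$,
$$T_j(z+b)\ge\tfrac12\rho^{\,b}\big(T_j(z)-8^{-m}/2\big).\tag{11}$$

A sample from $\nu_j$ ends with a mutation, which flips more than $k$ bits with probability at most $e^\chi2^{-k}\le8^{-m}/2$. Consider an outcome with at most $k$ flips and $z\le Z<z+b$. It has at least $n/20$ unflipped ones. Flipping any $b$ of them as well gives an outcome with $Z\ge z+b$, whose probability is at least $u^b$ times the original one. Each new outcome arises in at most $\binom{k+b}b$ ways. So $T_j(z+b)$ is at least $\rho^b$ times the mass of the outcomes considered. That mass is at least $T_j(z)-T_j(z+b)-8^{-m}/2$, which proves (11).

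Since $V_j\le2^m$, we have $Q(T_j(Z(Y_j))\le8^{-m})\le4^{-m}$. The centre $c$ of the gauge has at most $0.7n$ zeros, and (4) gives $\nu_j(H(\cdot,c))=n^{o(1)}$ for $j\le m$. Hence $Q(Z(Y_j)>0.9n)\le n^{-1+o(1)}$. Excluding both events for all $j<m$ costs $o(1)$. By (1) and (11), we then have
$$W_m'\ge(8^{-m}/4)^m\rho^R.$$
Finally, $R\ln(1/\rho)=O((\chi+m^2)(1+m^2/\chi))=O(\chi+m^4)$ and $W_m\le2^m$. This gives the required $\lambda$. The excluded events have total $Q$-probability at most $\varepsilon/2+o(1)$. □

Call position $i$ *settled* in $\nu$ if $\nu(x_i=0)\le\varepsilon$.

**Lemma 9.** *Under the assumptions of Lemma 8, the following hold.*

*(a) If $i$ is settled in $\nu_0$, then $\nu_J(x_i=0)\le\varepsilon/2$.*

*(b) For every $i$, either $\nu_J(x_i=0)\le\varepsilon/2$, or the strings in the core of $d'$ with $x_i=1$ have $\nu_J$-mass at least $8a_i$.*

*(c) If all positions are settled in $\nu_0$, then $\nu_{J+1}(1^n)\ge2e^{-L}$.*

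**Proof.** We have $\delta L/\kappa\ge C_0\chi$ and $\delta L/\kappa\ge\delta\sqrt L$, while $m^4=o(\sqrt L)$. So the gain in Lemma 7 exceeds the loss in Lemma 8 by any desired constant factor.

(a) By Markov's inequality, $\nu_0(\sigma_0<1/2)\le2\varepsilon$. Lemma 7 gives $\sigma_J\ge1-\varepsilon/4$ outside a set of mass $e^{-L}$.

(b) Lemmas 7 and 8 give $\sigma_J\ge\min\{1-\varepsilon/4,16a_i\}$ outside a set of mass $e^{-L}$. The backgrounds whose completion by a one lies in the core of $d'$ have mass at least $3/4$. The two alternatives follow.

(c) By (a), $D(\nu_J)\le\nu_J(H(\cdot,c_J))\le K\kappa^2$. Put $k=\lceil4K\kappa^2\rceil$. For a set $I$ of positions, let $f(I)$ be the $S\nu_J$-mass of the strings with at most $k$ zeros, none of them in $I$. Then $f(\emptyset)\ge1/2$.

Changing a zero at position $i$ into a one does not lower the $S\nu_J$-mass of a string unless its background has $\sigma_J<1/2$. By the proof of (a), such backgrounds have $S\nu_J$-mass at most $2e^{-L}$. Hence $f(I\cup\{i\})\ge f(I)/2-e^{-L}$, and so $f(I)\ge2^{-k-2}$ whenever $|I|\le k$.

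With probability at least $2^{-k-3}$, both parents therefore have at most $k$ zeros and no zero in common. Their offspring is then $1^n$ with probability at least $4^{-k}e^{-2\chi}$. The product is $e^{-O(\kappa^2)}\ge2e^{-L}$. □

### 3.3 Drift Towards the Optimum

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\chi\ge1$, $0<\delta\le1$ and $\kappa=\chi/\delta=n^{o(1)}$, and let $\mu\ge e^{C\kappa^2}(\ln n)^C$. From any initial population, the GA with the $\delta$-tournament finds the optimum of OneMax in an expected number of*
$$O\big((\kappa^2+\log\log n)\,n\log n\big)$$
*generations.*

**Proof.** Choose $C$ so that $\mu\ge e^{40L}$.

Starting at time $\ell+1$, divide the run into *windows*. A window starting at $t$ is *calm* if $t$ is undisturbed and its forecast is calm. A calm window has the length $J$ given by Lemma 6, and its end is a *checkpoint*. Every other window has length $L$. A *phase* consists of the windows up to the next checkpoint. We stop at the first window boundary at or after time $n^2$, which may cut the last phase short.

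Call the run *typical* if, for all $\ell<t\le n^2$, the event in Lemma 4 does not occur and Lemma 5(a,b) holds for all $j<L$ and for the following functions:

- the indicators of $x_i=0$ for all $i$, and the indicator of $x=1^n$;
- $Z(x)$ and $|Z(x)-Z(x')|$;
- the function $d'$ of Lemma 6, if the forecast is calm.

The run is typical with probability $1-O(n^{-16})$. Below we suppress an error term $O(n^3)\Pr(\text{atypical}\mid\mathcal F_t)$ in each conditional expectation. There are at most $n^2$ phases, so these terms have total expectation $o(1)$.

In a typical run, the function $d'$ of a calm window is a gauge for $\pi_t$ at the checkpoint $t$ ending it. Also, the spread is at most $40\kappa L+1<M$ throughout the window, including its end. Hence every checkpoint is undisturbed.

*The potential.* At a checkpoint $t$, let $U$ be the set of unsettled positions of $\pi_t$. Let $a_i$ be the $\pi_t$-mass of the strings in the core with $x_i=1$, and define
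$$\Psi=\sum_{i\in U}(1-a_i/2).$$
Since $\sigma\ge u$ on every background, $a_i\ge u/2$.

Put $q_i=\pi_t(x_i=0)$. The contribution of position $i$ to $\Psi$ differs from $q_i$ by at most $\min\{q_i,1-q_i\}/\varepsilon$. The sum of these minima is at most the mean distance from the centre of the gauge. Thus
$$|\Psi-D(\pi_t)|\le K\kappa^2/\varepsilon.\tag{12}$$
At the end of a phase that is cut short, put $\Psi=D$.

Consider a phase starting at a checkpoint $t$. Let $T$ be its length and $\Psi'$ its final potential.

*Case A: the first window is calm and $D(\pi_t)\le2n/3$.* If $U=\emptyset$, call $t$ *final*. In a typical run, Lemma 9(c) then gives $\pi_{t+J+1}(1^n)\ge e^{-L}$, and the optimum is sampled with probability $1-o(1)$.

Suppose that $U\ne\emptyset$. Settled positions stay settled by Lemma 9(a). For $i\in U$, the first alternative in Lemma 9(b) makes its new contribution zero. Under the second alternative, Lemma 5(c) bounds its expected new contribution by $1-2a_i$. In both cases the contribution falls by at least $u/2$ in expectation. Since $|U|\ge(1+\Psi)/2$,
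$$E[\Psi'-\Psi\mid\mathcal F_t]\le-\frac{1+\Psi}{4n},\qquad T\le L.\tag{13}$$

*Case B: otherwise.* We claim that in a typical run the numbers $e_s$ from (3) sum to at least $5T/4$ over the phase.

If the first window is calm, then $D(\pi_t)>2n/3$. By (2), the forecast mean moves by $O(\chi L)=o(n)$. So $e_s\ge5/4$ throughout the phase.

If the first window is not calm, let the phase have $k_0$ windows with a disturbed start and $k_1$ other windows that are not calm. Then $T\le2(k_0+k_1)L$. In each of the $k_1$ windows, the spreads $g(\pi_s)$ sum to at least $39\kappa L$. Since $t$ is undisturbed, every disturbed start is caused by a loud time within the phase. A loud time causes at most $\ell/L+1$ such starts and has spread at least $M$. Therefore
$$\sum_sg(\pi_s)\ge\max\{40\kappa Lk_0,\ 39\kappa Lk_1\}\ge9\kappa T,$$
which proves the claim.

By (3) and optional stopping, $D$ decreases in expectation by at least $\chi E[T\mid\mathcal F_t]/4$ during the phase. As $T\ge L/2\ge C_0\kappa^2/2$, half of this decrease covers the errors (12) at both ends. Hence
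$$E[\Psi'-\Psi\mid\mathcal F_t]\le-\tfrac18E[T\mid\mathcal F_t].\tag{14}$$

*Summing over phases.* Since $0\le\Psi\le n$, concavity of the logarithm turns both (13) and (14) into
$$E[\ln(1+\Psi')-\ln(1+\Psi)\mid\mathcal F_t]\le-\frac{E[T\mid\mathcal F_t]}{16nL}.$$
So the expected time from the first checkpoint until a final checkpoint is reached, or until we stop, is $O(nL\log n)$.

In the very first phase, at most $\ell/L+1$ window starts are disturbed by earlier loud times. The counting in Case B gives $\sum_se_s\ge5T/4-O(\ell+L)$. By (3) and $0\le D\le n$, this phase has expected length $O(n)$.

As $nL\log n=o(n^2)$, Markov's inequality shows that the optimum is found within $O(nL\log n)$ generations with probability at least $1/2$. The initial population was arbitrary, so repeating the argument bounds the expectation. □

Taking $\chi=\delta=1$ gives the announced speed-up. The second statement below is the known bound [9, 3], which applies because $2<e$.

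**Corollary 1.** *Let $\mu=\lceil(\ln n)^{C'}\rceil$ for a sufficiently large constant $C'$. The GA with binary tournament selection, uniform crossover and mutation rate $1/n$ optimizes OneMax in $n(\log n)^{O(1)}$ expected evaluations. If crossover is removed, it needs $2^{\Omega(n)}$ expected evaluations.*

Combining Theorems 1 and 2, and using $\ln(1+\delta^2)\le\delta^2$, gives the threshold.

**Corollary 2.** *Let $1\le\chi\le n/2$ and $0<\delta\le1$ depend on $n$. There is a population size for which the GA with the $\delta$-tournament optimizes OneMax in expected polynomial time if and only if*
$$\chi/\delta=O(\sqrt{\log n}).$$
*If this condition fails, then no selection mechanism of pressure at most $\delta$ and no population size give expected polynomial time on any function with a unique optimum.*

## 4. CONCLUSIONS

For the generational GA with uniform crossover, $\chi\ge1$ and $\delta\le1$, the error threshold lies at $\chi/\delta=\Theta(\sqrt{\log n})$. At the standard mutation rate, pressure of order $1/\sqrt{\log n}$ is necessary for every function with a unique optimum, and it is sufficient for OneMax. So nearly uniform selection defeats the GA well beyond the setting of [12], while crossover lets it succeed with far less selection than mutation alone requires.

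The speed-up in Corollary 1 compares one algorithm with and without crossover. It is not an improvement over elitist hill climbers, which solve OneMax in $O(n\log n)$ evaluations. Our constants, including the exponent in the population size, are large and have not been optimized.

It remains open whether $\mu=O(\log n)$ suffices for binary tournaments, and what the exact constant in the threshold is. Both proofs also use that uniform crossover is applied to every offspring, so the thresholds for one-point crossover and for smaller crossover probabilities are not determined here.
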